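# Spectral tails of scale-free networks with arbitrary loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tail of the limiting eigenvalue distribution of an arbitrary sequence of sparse graphs whose degree distribution $P(k)$ has a power-law tail with exponent $\gamma>2$. Neither randomness nor a tree-like structure is assumed. Dorogovtsev, Goltsev, Mendes and Samukhin predicted the law $\rho(\lambda)\cong2|\lambda|P(\lambda^2)$, with eigenvalue exponent $\delta=2\gamma-1$, and suggested that it extends to real networks. We examine this law in its integrated form. For every joint distribution of the degrees $k,k'$ at the ends of an edge, the possible values of $\delta$ fill exactly the interval $[2\beta+3,\,2\gamma-1]$, where $\beta$ is the tail index of $kk'$. In particular, independent degrees at the ends of an edge force $\delta=2\gamma-1$, whatever the loops. We find necessary and sufficient conditions for the law with its exact amplitude, for all networks with $\gamma>3$ and all networks without a rich club. The least possible amplitude is the predicted one for $\gamma>3$, three quarters of it for $\gamma=3$, and half of it for $\gamma<3$. The law holds for a standard class of geometric networks and for the pseudofractal web, whose exponent is therefore $4.17$ rather than the reported $4.6$.

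## I. Introduction

The Internet and many other large networks have a power-law distribution of degrees. The large eigenvalues of their adjacency matrices often follow a power law too, both in empirical data [1] and in simulations [2]. To use a spectrum as a source of information about a network, one needs to know when the second law is a consequence of the first, and what a deviation from it reveals.

Dorogovtsev, Goltsev, Mendes and Samukhin [3] studied this question for tree-like random graphs. An effective medium approximation led them to the density of eigenvalues
$$\rho(\lambda)\cong2|\lambda|P(\lambda^2),\qquad|\lambda|\gg1. \tag{1}$$
Each hub of degree $k$ then contributes the eigenvalues $\pm\sqrt k$ of an isolated star, and $P(k)\sim k^{-\gamma}$ gives $\rho(\lambda)\sim|\lambda|^{-\delta}$ with $\delta=2\gamma-1$. They proposed that this relation survives in real networks with short-range degree correlations and with clustering that decreases with degree. They also left a discrepancy unexplained: computations for the pseudofractal web [4] gave $\delta\approx4.6$, while $2\gamma-1\approx4.2$.

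The rigorous results known to us concern particular random ensembles. The largest eigenvalues were related to the largest degrees for graphs with independent edges [5,6] and for preferential attachment [7,8]. The equations for spectra of tree-like graphs were justified in Ref. [9], and message passing has been extended to models with short loops [10]. These approaches do not cover a network whose loops and long-range correlations are unknown.

In this paper we treat arbitrary sparse graphs with $\gamma>2$. We find all exponents compatible with given pair correlations of degrees (Sec. IV). We then characterize the networks that obey Eq. (1), provided that $\gamma>3$ or that hubs send few edges to one another (Sec. V). For such networks, an upper bound on the number of large eigenvalues already forces the hubs to behave as almost orthogonal stars. For two wide classes the criterion becomes purely combinatorial (Sec. VI). We also find the lightest possible tails, with sharp thresholds at $\gamma=3$ and $\gamma=5/2$ (Sec. VII). All asymptotic statements concern the integrated tail of the limiting distribution.

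We use the norm bound of Berman and Zhang [11], Hayes's idea of orienting edges [12], and a variant of Janzer's count of degenerate closed walks [13]. Third moments and strongly regular graphs were used for a related one-sided problem by Räty, Sudakov and Tomon [14].

## II. General approach

Let $A$ be the adjacency matrix of a simple graph with $N$ vertices, with rows $a_v$ and degrees $k_v$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, and their absolute values in decreasing order are $s_1\ge s_2\ge\dots$, with $s_i=0$ for $i>N$. The ordered degrees are $k_1\ge k_2\ge\dots$. A *loop* is a cycle, and a *square* is a loop of length four.

A *network* is a sequence of such graphs with $N\to\infty$ and the following properties. The degree distribution converges to $P(k)$, and the mean degree converges to $\bar k=\sum kP(k)$. The eigenvalue distribution converges weakly to a measure $\rho$; this always holds along a subsequence. Finally, for $x\ge1$,
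$$F(x)\equiv\sum_{k>x}P(k)\asymp x^{-\alpha},\qquad\alpha=\gamma-1>1,$$
where $\asymp$ means equality up to bounded positive factors.

The *density* of a quantity $Z$ is $\langle Z\rangle=\limsup_NZ/N$. The limit in $N$ is always taken first. The set of *hubs* is $S_x=\{v:k_v>x\}$, so that
$$\langle|S_x|\rangle=F(x),\qquad\Big\langle\sum_{v\in S_x}k_v\Big\rangle\asymp x^{1-\alpha}.$$
Deleting all edges that touch $S_x$ leaves a graph $G_x$ with adjacency matrix $A_x$. The number of edges inside a set $S$ is $e(S)$.

We put $T_\pm(\lambda)=\rho\{y:\pm y>\lambda\}$ and $T=T_++T_-$. The eigenvalue exponent is
$$\delta=1+\sup\Big\{p:\int|y|^p\,d\rho<\infty\Big\},$$
and $\delta_+$ is defined in the same way with $y_+=\max(y,0)$. We say that the *star law* holds if, for every $\varepsilon\in(0,1)$, both signs, and all large $\lambda$,
$$(1-\varepsilon)F\big((1+\varepsilon)\lambda^2\big)\le T_\pm(\lambda)\le(1+\varepsilon)F\big((1-\varepsilon)\lambda^2\big). \tag{2}$$
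When $F(x)\sim Cx^{-\alpha}$, this says $T_\pm(\lambda)\sim F(\lambda^2)$, the integrated form of Eq. (1).

*Matrix inequalities.* For a symmetric matrix $X$, let $n_\pm(a,X)$ count the eigenvalues of $\pm X$ greater than $a$, and let $n=n_++n_-$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We use the following standard facts [15].

- (M1) For $a,b\ge0$, $n_\pm(a+b,X+Y)\le n_\pm(a,X)+n_\pm(b,Y)$. Also $n(b,Y)\le\|Y\|_2^2/b^2$.
- (M2) The trace $\operatorname{tr}XY$ is at most $\sum\lambda_i(X)\lambda_i(Y)$ and at most $\sum s_i(X)s_i(Y)$. For each $j$, $(\sum_{i\le j}s_i(X)^2)^{1/2}$ is a norm.
- (M3) The singular values of rectangular matrices satisfy $\sum(s_i(X)-s_i(Y))^2\le\|X-Y\|_2^2$.
- (M4) For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$.

If a $0$–$1$ matrix $B$ has row sums $r_u$ and column sums $r'_v$, then
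$$\|B\|^2\le\max\{r_ur'_v:B_{uv}=1\}. \tag{3}$$
Indeed, the Cauchy–Schwarz inequality gives $\sum B_{uv}|f_ug_v|/\sqrt{r_ur'_v}\le\|f\|\|g\|$.

*Trimming.* Let $k(t)=\inf\{x\ge0:F(x)\le t\}$, and define $s(t)$ and $s_+(t)$ similarly from $T$ and $T_+$. These are the almost-everywhere limits of $k_{\lceil tN\rceil}$, $s_{\lceil tN\rceil}$ and $(\lambda_{\lceil tN\rceil})_+$. For small $t$ we have $k(t)\asymp t^{-1/\alpha}$.

To pass to the limit in sums, replace $A$ by $A_X$, where $X=X_N\to\infty$ slowly. This deletes $o(N)$ edges, so $P$ and $\rho$ are unchanged. The $o(N)$ affected vertices have total degree $o(N)$, because the degrees are uniformly integrable. Interlacing gives $s_i(A_X)\le\min(s_i,X)$, and the same holds for $(\lambda_i)_+$. For slow enough growth of $X$, the empirical means of $y^2$, $y_+^3$ and $y^4$ therefore converge to their integrals against $\rho$. Whenever such an integral is finite, Scheffé's lemma shows that the corresponding step functions converge in $L^1(0,1)$ to $s^2$, $s_+^3$ or $s^4$.

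*Mixtures.* Disjoint unions and a diagonal argument realize any countable mixture of finite graphs or bounded-degree graph sequences with finite overall mean degree. Our counterexamples are of this kind. They can be connected by a path through one vertex of each component. This changes every degree and eigenvalue by at most two, and so preserves exponents and amplitudes.

## III. Spectra of arbitrary graphs

We begin with three inequalities for finite graphs. The first is classical.

**Proposition 1.** *Let $S$ be any set of $m$ vertices. Let $E$ be the adjacency matrix of the subgraph formed by the edges touching $S$. Denote its singular values by $\eta_i$ and its number of squares by $Q$. Then*
$$\sum_{i\le m}s_i^2\ge\sum_{v\in S}k_v, \tag{4}$$
$$\sum_{i\le m}(\lambda_i)_+^3\ge2^{-5/2}\sum_{v\in S}k_v^{3/2}, \tag{5}$$
$$\sum_{i\le2m}s_i^4\ge\sum_{v\in S}(2k_v^2-k_v)+8Q+\sum_{i\le2m}(s_i^2-\eta_i^2)^2. \tag{6}$$

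*Proof.* Inequality (4) follows from $(A^2)_{vv}=k_v$ and (M2).

For (5), take a maximum cut $(V_1,V_2)$. Every vertex has at least half of its neighbors on the other side. We may assume that $S_1=S\cap V_1$ carries at least half of $\sum_Sk_v^{3/2}$. Let $H$ be the adjacency matrix of the edges between $S_1$ and $V_2$, and let $B$ be its $S_1\times V_2$ block, with singular values $\sigma_i$.

The matrix $Y=(H^2+H|H|)/2$ has eigenvalues $\sigma_i^2$ and zeros. The entries of $H^2$ are nonnegative, and $H|H|$ is supported on the two blocks where $A=H$. Hence
$$\sum\sigma_i^3\le\operatorname{tr}AY\le\sum_{i\le m}(\lambda_i)_+\sigma_i^2 .$$
By Hölder's inequality, the left side of (5) is at least $\sum\sigma_i^3=\operatorname{tr}(BB^T)^{3/2}$. By Jensen's inequality, this is at least $\sum_{S_1}(k_v/2)^{3/2}$.

For (6), note that $E$ has rank at most $2m$ and that $0\le E\le A$ entrywise. Therefore
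$$\sum\eta_i^4=\operatorname{tr}E^4\le\operatorname{tr}E^3A\le\sum_{i\le2m}\eta_i^3s_i .$$
For $s,\eta\ge0$ we have
$$s^4-4\eta^3s+3\eta^4=(s-\eta)^2(s^2+2s\eta+3\eta^2)\ge(s^2-\eta^2)^2 .$$
Summation gives $\sum_{i\le2m}s_i^4\ge\operatorname{tr}E^4+\sum_{i\le2m}(s_i^2-\eta_i^2)^2$. Finally, $\operatorname{tr}E^4=\sum_v(2h_v^2-h_v)+8Q$, where $h_v$ is the degree in $E$, and $h_v=k_v$ on $S$. ∎

Apply the proposition to the vertices of largest degree in the trimmed network. Fatou's lemma on the right-hand sides gives
$$\int_0^ts^2\ge\int_0^tk,\qquad\int_0^ts_+^3\ge2^{-5/2}\int_0^tk^{3/2},\qquad\int_0^{2t}s^4\ge\int_0^t(2k^2-k). \tag{7}$$

**Corollary 2.** *Every network has $\delta\le2\gamma-1$. If equality holds, then $T(\lambda)=\lambda^{-2\alpha+o(1)}$. If $T(\lambda)=O(\lambda^{-2\alpha})$, then $T(\lambda)\asymp\lambda^{-2\alpha}$.*

*Proof.* A finite moment of order $p>2$ gives $s(t)=O(t^{-1/p})$. The first inequality in (7) then forces $p\le2\alpha$. The same inequality gives
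$$u\,s(t)^2\ge\int_0^uk-\int_0^ts^2\qquad(u>t).$$
Take $u=t^{1-\varepsilon}$ for the second assertion, and $u=Ct$ with large $C$ for the third. In either case the assumed upper bound on $T$ makes the last integral at most half of the preceding one for small $t$. Thus $s(t)^2\ge cu^{-1/\alpha}$, which is the required lower bound. ∎

## IV. Spectra of correlated graphs

Let $P_2$ be the limiting distribution of the degrees $(k,k')$ at the ends of a uniformly chosen ordered edge. It is symmetric, with marginal $kP(k)/\bar k$. In this section $\mathbb P$ and $\mathbb E$ refer to $P_2$. Define
$$\beta=\sup\{b:\mathbb E(kk')^b<\infty\}.$$
Since $k\le kk'\le\max(k,k')^2$, we have $(\gamma-2)/2\le\beta\le\gamma-2$.

By Eq. (3), the edges with $k_uk_v\le\lambda^2$ form a matrix of norm at most $\lambda$. Applying (M1) to the remaining edges, we obtain
$$T(2\lambda)\le\bar k\,\lambda^{-2}\,\mathbb P(kk'>\lambda^2). \tag{8}$$
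This bound turns out to be sharp for every $P_2$.

**Theorem 1.** *Fix $P$ with $\gamma>2$, and any symmetric $P_2$ with marginal $kP(k)/\bar k$. The exponents of the networks with these distributions are exactly the numbers*
$$2\beta+3\le\delta\le2\gamma-1 .$$
*Each value is attained by a bipartite network. Moreover, $T(\lambda)\asymp\lambda^{-2\alpha}$ holds for all networks with these distributions if and only if $\mathbb P(kk'>x)=O(x^{1-\alpha})$.*

*Proof.* The bounds on $\delta$ and the "if" statement follow from Eq. (8) and Corollary 2.

For the converse statements we use two kinds of components in which every edge joins degrees $a$ and $b$. The first is the complete bipartite graph $K_{a,b}$. Its nonzero eigenvalues are $\pm\sqrt{ab}$, so it contributes $(ab)^{p/2-1}$ per ordered edge to $\sum|\lambda_i|^p$. The second is a sequence of finite covers of $K_{a,b}$ with girth tending to infinity. Its limiting spectrum is that of a tree and lies in $|y|\le2\sqrt{\max(a,b)}$. For $p\ge2$ it contributes at most $(4\max(a,b))^{p/2-1}$ per ordered edge to the $p$th moment of $\rho$.

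Fix $\theta\ge0$. For each pair $\{a,b\}$, put a fraction $(ab)^{-\theta}$ of the edges prescribed by $P_2$ into components of the first kind, and the rest into components of the second kind. Add isolated vertices with density $P(0)$. This network has the distributions $P$ and $P_2$.

For $2\le p<2\alpha$ the second kind makes a finite contribution to $\int|y|^pd\rho$. The first kind contributes $\bar k\,\mathbb E(kk')^{p/2-1-\theta}$. Hence
$$\delta=\min(2\beta+3+2\theta,\ 2\gamma-1),$$
which runs through the whole interval.

When $\theta=0$ we have $T(\sqrt x)=\bar k\,\mathbb E[(kk')^{-1};kk'>x]$. If this is $O(x^{-\alpha})$, then $\mathbb P(x<kk'\le2x)=O(x^{1-\alpha})$. Summing over dyadic intervals proves the "only if" statement. ∎

Suppose that the mixing is neutral or disassortative, in the weak sense that
$$\mathbb P(k>a,\ k'>a')\le C\,\mathbb P(k>a)\,\mathbb P(k'>a')\qquad\text{for all }a,a'\ge0. \tag{9}$$
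Integration gives $\mathbb E(kk')^b\le C(\mathbb Ek^b)^2$, so $\beta=\gamma-2$. Thus **condition (9) implies $\delta=2\gamma-1$, regardless of loops and of correlations at larger distances.**

At the other extreme, $k=k'$ allows every $\delta\in[\gamma+1,2\gamma-1]$. This is therefore the full range for a given degree distribution. The examples have no triangles, so small clustering alone does not protect the exponent.

## V. Tail behavior

We now turn to the exact law (2). Consider three conditions as $x\to\infty$.

**(C1)** *There is no rich club:* $\langle e(S_x)\rangle=o(x^{1-\alpha})$. Equivalently, a vanishing fraction of the edges of hubs lead to hubs.

**(C2)** *The neighborhoods of hubs are almost orthogonal:* there are orthonormal vectors $f_v$, $v\in S_x$, depending on $N$ and $x$, with
$$\Big\langle\sum_{v\in S_x}\|a_v-\sqrt{k_v}f_v\|^2\Big\rangle=o(x^{1-\alpha}).$$

**(C3)** *Removing the hubs removes the far tail:*
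$$\lim_{R\to\infty}\limsup_{x\to\infty}\,(R^2x)^\alpha\,\langle n(R\sqrt x,A_x)\rangle=0 .$$

**Theorem 2.** *For every $\gamma>2$, conditions (C1)–(C3) imply the star law. If $\gamma>3$, or if (C1) holds, the following are equivalent:*

*(a) the star law holds;*

*(b) for every $\varepsilon\in(0,1)$ and all large $\lambda$, $T(\lambda)\le(2+\varepsilon)F((1-\varepsilon)\lambda^2)$;*

*(c) conditions (C1)–(C3) hold.*

*Proof.* Write $S=S_x$ and $m=|S|$. Decompose $A=A_S+H+A_x$, where $A_S$ contains the edges inside $S$, and $H$ contains those between $S$ and its complement. Let $B$ be the $m\times N$ matrix formed by the rows $b_v$, $v\in S$, of $H$, and let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values. The nonzero eigenvalues of $H$ are the nonzero numbers $\pm\sigma_i$. Also,
$$\sum_{v\in S}\|a_v-b_v\|^2=\|A_S\|_2^2=2e(S),\qquad\sum_{i\le m}\sigma_i^2=\sum_{i\le m}k_i-2e(S). \tag{10}$$
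The implication (a)⇒(b) is immediate.

*Step 1: (c) implies (a).* By (C1), (C2) and (M3), the sum $\sum(\sigma_i-\sqrt{k_i})^2$ has density $o(x^{1-\alpha})$. Fix a small $\varepsilon$ and a large $R$, and define $x$ by $R\sqrt x=\varepsilon\lambda$. By (M1),
$$\#\{v:\sqrt{k_v}>(1+3\varepsilon)\lambda\}-Z\le n_\pm(\lambda,A)\le\#\{v:\sqrt{k_v}>(1-3\varepsilon)\lambda\}+Z,$$
where
$$Z=n(\varepsilon\lambda,A_x)+(\varepsilon\lambda)^{-2}\Big(2e(S)+\sum_{i\le m}(\sigma_i-\sqrt{k_i})^2\Big).$$
For fixed $\varepsilon$ and $R$, the second term has density $o(\lambda^{-2\alpha})$. By (C3), the density of the first is an arbitrarily small multiple of $\lambda^{-2\alpha}$ when $R$ is large. Since $F(\lambda^2)\asymp\lambda^{-2\alpha}$, this proves (2) at continuity points of $T_\pm$. Monotonicity gives the other points.

*Step 2: consequences of (b).* From now on we assume (b) and work with the trimmed network. This does not affect (C1)–(C3). Indeed, $e(S)$ changes by $o(N)$, and $A_x$ changes in $o(N)$ entries. An orthonormal family can be extended to any lost hubs, and each affected vertex contributes at most $4k_v$ to the sum in (C2).

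By (b), for all small $u$,
$$s(u)^2\le g(u)\equiv(1-\varepsilon)^{-1}k\big(u/(2+\varepsilon)\big).$$
Hence, for small $t$,
$$\int_0^{2t}s^{2j}\le\int_0^{2t}g^j\le(2+O(\varepsilon))\int_0^tk^j. \tag{11}$$
We use this with $j=1$, and with $j=2$ when $\gamma>3$. For $t=F(x)$, the last integral is then of order $x^{j-\alpha}$.

*Step 3: for $\gamma>3$, (b) implies (C1).* Put $t=F(x)$. Comparison of (6) with (11) gives
$$\Big\langle8Q+\sum_{i\le2m}(s_i^2-\eta_i^2)^2\Big\rangle=o(x^{2-\alpha}). \tag{12}$$
We have $\sum\eta_i^2=2\sum_Sk_v-2e(S)$. The Cauchy–Schwarz inequality and (12) therefore give
$$2\langle e(S)\rangle\le2\int_0^tk-\int_0^{2t}s^2+o(x^{1-\alpha}).$$
On $(0,2t)$ we have $g(u)\ge k(u/2)>x$ and $g\ge s^2$. By (7) and (11),
$$2\int_0^tk-\int_0^{2t}s^2\le\int_0^{2t}(g-s^2)\le\frac1x\int_0^{2t}(g^2-s^4)\le O(\varepsilon)x^{1-\alpha}+O(x^{-\alpha}).$$
As $\varepsilon$ is arbitrary, (C1) follows.

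*Step 4: (b) and (C1) imply (C2).* Define
$$r=2e(S)+\max_{0\le j\le m}\Big(\frac12\sum_{i\le2j}s_i^2-\sum_{i\le j}k_i\Big).$$
By (C1), Eq. (11) and the $L^1$ convergence of the step functions, $\langle r\rangle=o(x^{1-\alpha})$.

Let $J$ be diagonal, equal to $1$ on $S$ and $-1$ elsewhere. Then $H=(A-JAJ)/2$, so (M2) gives $2\sum_{i\le j}\sigma_i^2\le\sum_{i\le2j}s_i^2$. Together with (10), this yields
$$\sum_{j<i\le m}(k_i-\sigma_i^2)\le r\qquad(0\le j\le m).$$
The weights $1/(\sqrt{k_i}+\sigma_i)$ are nondecreasing in $i$ and at most $x^{-1/2}$. Summation by parts with these weights gives
$$\sum_{i\le m}(\sqrt{k_i}-\sigma_i)\le r/\sqrt x .$$

Take the polar decomposition $B=(BB^T)^{1/2}U$, where $U$ has orthonormal rows $f_v$. The numbers $p_v=b_v\cdot f_v$ are the diagonal entries of $(BB^T)^{1/2}$. They lie in $[0,\sqrt{k_v}]$ and sum to $\sum\sigma_i$. Since $\|b_v-\sqrt{k_v}f_v\|^2\le2\sqrt{k_v}(\sqrt{k_v}-p_v)$, we get, for every $L>1$,
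$$\sum_{v\in S}\|b_v-\sqrt{k_v}f_v\|^2\le2\sqrt L\,r+2\sum_{v\in S_{Lx}}k_v .$$
The right side has density at most $(o(1)+O(L^{1-\alpha}))x^{1-\alpha}$. Letting $L\to\infty$ and using (10) proves (C2).

*Step 5: (b) and (C1) imply (C3).* Let $j=n(R\sqrt x,A_x)$, and let $W$ be the part of the spectral decomposition of $A_x$ belonging to these $j$ eigenvalues. The matrices $H$ and $W$ occupy different blocks. So $Y=H+W$ has rank at most $2m+j$ and satisfies
$$\operatorname{tr}AY=\|H\|_2^2+\|W\|_2^2=\|Y\|_2^2 .$$
By (M2) and the Cauchy–Schwarz inequality, $\|Y\|_2^2\le\sum_{i\le2m+j}s_i^2$. Using (10), we obtain
$$j\,(R^2x-s_{2m}^2)\le2r .$$
By (b), there is a constant $R_0$ such that $\limsup_Ns_{2m}\le R_0\sqrt x$ for large $x$. Thus $\langle j\rangle=o(x^{-\alpha})$ for every $R>R_0$, which proves (C3). ∎

## VI. Networks with loops

Conditions (C2) and (C3) can often be decided by counting. The next lemma is the tool for (C2).

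**Lemma 3.** *Suppose that, for every $\varepsilon>0$ and all large $x$, some ones in the rows $a_v$, $v\in S_x$, can be erased so that the following holds. The number of erased entries has density at most $\varepsilon x^{1-\alpha}$, and the Gram matrix $\Gamma$ of the new rows satisfies $\langle\sum_{v\ne w}\Gamma_{vw}^2\rangle\le\varepsilon x^{2-\alpha}$. Then (C2) holds.*

*Proof.* Write the new matrix as $\Gamma^{1/2}U$, where $U$ has orthonormal rows. Let $\Delta$ be the diagonal part of $\Gamma$, and let $D=\operatorname{diag}(k_v)$. Pass from the old rows to $\Gamma^{1/2}U$, then to $\Delta^{1/2}U$, and then to $D^{1/2}U$. In the first and last steps, the squared Frobenius distance is at most the number of erased entries. In the middle step it is at most $\|\Gamma-\Delta\|_1\le|S_x|^{1/2}\|\Gamma-\Delta\|_2$ by (M4), which has density $O(\sqrt\varepsilon)x^{1-\alpha}$. ∎

*Networks with a light orientation.* Orient the edges, and let $c_u$ be the out-degree of $u$. We call the orientation *light* if
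$$\omega(M)\equiv\limsup_{x\to\infty}x^{\alpha-1}\big\langle\#\{u\to v:\ c_u>M,\ c_uk_v>x\}\big\rangle\longrightarrow0\quad(M\to\infty).$$
An orientation with bounded out-degrees is light. This covers planar networks, networks whose $k$-core is empty for some fixed $k$, and growing networks in which every edge arrives with a new vertex of bounded initial degree.

Two distinct vertices are *$\theta$-twins* if they have at least $\theta\max(k_u,k_v)$ common neighbors. A network is *twin-free* if, for each $\theta\in(0,1)$, the vertices of $S_x$ that have a $\theta$-twin have density $o(x^{-\alpha})$.

**Theorem 3.** *Let a network with $\gamma>2$ have a light orientation. Then $T(\lambda)\asymp\lambda^{-2\alpha}$, and the star law holds if and only if the network is twin-free.*

*Proof.* First consider edges directed out of $S_x$. Those starting at vertices with $c_u\le\varepsilon x$ number at most $\varepsilon x|S_x|$. The others have density at most $(\omega(M)+o(1))(\varepsilon x)^{1-\alpha}$ for every $M$. So all these edges have density $o(x^{1-\alpha})$. In particular, (C1) holds.

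In $G_x$, the edges $u\to v$ with $c_uk_v\le R^2x/16$ form a matrix $B+B^T$ of norm at most $R\sqrt x/2$, by (3). Every other edge of $G_x$ has $c_u>R^2/16$. By (M1),
$$\limsup_{x\to\infty}(R^2x)^\alpha\langle n(R\sqrt x,A_x)\rangle\le C\,\omega(R^2/16),$$
which gives (C3). Since $A-A_x$ has rank at most $2|S_x|$, condition (C3) implies $T(\lambda)=O(\lambda^{-2\alpha})$, and Corollary 2 applies. By Theorem 2, it remains to show that (C2) is equivalent to being twin-free.

Suppose the network is twin-free. In Lemma 3, erase:

- the entries of edges directed out of $S_x$;
- the entries of edges $u\to v$ with $c_u>M$;
- the rows with $k_v>Lx$;
- the remaining rows of vertices that have a $\theta$-twin.

The erased entries have density at most $(\omega(M)+O(L^{1-\alpha})+o(1))x^{1-\alpha}$. Every column now has at most $M$ ones, so $\sum_w\Gamma_{vw}\le MLx$. Also $\Gamma_{vw}\le\theta Lx$ for $v\ne w$. Hence $\sum_{v\ne w}\Gamma_{vw}^2\le\theta ML^2x^2|S_x|$. Choosing $M$ and $L$ large, and then $\theta$ small, proves (C2).

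Conversely, use (C2) at the level $\theta x$, and put $z_u=a_u-\sqrt{k_u}f_u$. If $v\in S_x$ has a $\theta$-twin $u$, then $u\in S_{\theta x}$ and
$$\theta\max(k_u,k_v)\le a_u\cdot a_v=a_u\cdot z_v+\sqrt{k_v}\,z_u\cdot f_v .$$
It follows that $\theta^2x\le2\|z_v\|^2+2\sum_u(z_u\cdot f_v)^2$. By Bessel's inequality, the number of such $v$ is at most $4\theta^{-2}x^{-1}\sum_u\|z_u\|^2$. This has density $o(x^{-\alpha})$. ∎

*Networks with few loops of one even length.* The next result needs no assumption on degree correlations to fix the exponent.

**Theorem 4.** *Suppose that, for one integer $\ell>\gamma-1$, the loops of length $2\ell$ in $G_x$ have density $O(x^{\ell-\alpha})$. Then $T(\lambda)\asymp\lambda^{-2\alpha}$. The star law holds if, in addition, (C1) and the following condition hold.*

**(C2′)** *For every $L>1$, the squares of $G_{Lx}$ with two opposite vertices in $S_x$ have density $o(x^{2-\alpha})$.*

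*For $\gamma>3$, conditions (C1) and (C2′) are also necessary.*

*Proof.* Let $\mathcal N$ be the number of loops of length $2\ell$ in $G_x$. Put $W=\operatorname{tr}A_x^{2\ell}$, $\Sigma=\sum_{k_v\le x}k_v^\ell$ and $M_v(p)=(|A_x|^p)_{vv}$.

A closed walk that is not a loop visits some vertex at two positions, a distance $a\in[2,2\ell-2]$ apart. For fixed positions, the number of such walks is at most
$$\sum_vM_v(a)M_v(2\ell-a)\le\sum_vM_v(2)M_v(2\ell-2)\le\Sigma^{1/\ell}W^{1-1/\ell}.$$
Here we used the log-convexity of moments, the bound $M_v(2\ell-2)\le M_v(2\ell)^{1-1/\ell}$, and Hölder's inequality. Thus $W\le4\ell\mathcal N+2\ell^2\Sigma^{1/\ell}W^{1-1/\ell}$, and so
$$W\le8\ell\mathcal N+(4\ell^2)^\ell\Sigma .$$
The right side has density $O(x^{\ell-\alpha})$. Therefore $\langle n(R\sqrt x,A_x)\rangle\le CR^{-2\ell}x^{-\alpha}$. This gives (C3), and then $T(\lambda)\asymp\lambda^{-2\alpha}$ as in Theorem 3.

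Now assume (C1) and (C2′). In Lemma 3, erase the rows with $k_v>Lx$ and the columns with $k_u>\theta x$, where $\theta<1$. The columns account for at most $2e(S_{\theta x})$ entries, which is negligible by (C1). Afterwards $\sum_{v\ne w}\Gamma_{vw}\le\theta Lx^2|S_x|$. The sum $\sum_{v\ne w}\Gamma_{vw}(\Gamma_{vw}-1)$ is at most four times the number of squares in (C2′). Taking $L$ large and then $\theta$ small gives (C2), and Theorem 2 gives the law.

For $\gamma>3$, the law implies (C1) by Theorem 2. It implies (C2′) by Eq. (12), since every square in (C2′) is counted in $Q$. Trimming affects only $o(N)$ of these squares, because $G_{Lx}$ has bounded degrees. ∎

For $2<\gamma<3$ one may take $\ell=2$. A bound on squares then secures the exponent, while the absence of triangles does not.

## VII. The lightest tails

How far can the tail fall below the star law? When $F(x)\sim Cx^{-\alpha}$ for some $C>0$, define the *amplitude*
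$$\mathcal A=\limsup_{\lambda\to\infty}T(\lambda)/F(\lambda^2).$$
The star law gives $\mathcal A=2$.

**Theorem 5.** *(a) Among networks with $F(x)\sim Cx^{-\alpha}$ for some $C>0$,*
$$\min\mathcal A=\begin{cases}1,&2<\gamma<3,\\ 3/2,&\gamma=3,\\ 2,&\gamma>3.\end{cases}$$
*(b) The bound $\delta_+\le2\gamma-1$ holds for all networks with exponent $\gamma$ if and only if $\gamma\ge5/2$.*

*Proof of (a).* If $\mathcal A<a<1$, then $s(t)^2\le k(t/a)\sim a^{1/\alpha}k(t)$ for small $t$. This contradicts (7), so $\mathcal A\ge1$ always. If $\gamma>3$ and $\mathcal A\le2$, then statement (b) of Theorem 2 holds, and hence $\mathcal A=2$. A mixture of stars attains this value.

Let $\gamma=3$ and $\mathcal A<a$. Let $\phi(y)=y^2$ on $[0,x^2]$, continued by its tangent line. Take an orthonormal basis consisting of the coordinate vectors of $S_x$ and eigenvectors of $A_x$ supported outside $S_x$. Each such eigenvector $\psi$ satisfies $\|A\psi\|\ge\|A_x\psi\|$, and $\|A_x\|\le x$. Jensen's inequality in this basis gives
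$$\operatorname{tr}\phi(A^2)\ge\operatorname{tr}A_x^4+\sum_{x<k_v\le x^2}k_v^2 . \tag{13}$$
Divide by $N$ and pass to the limit in the trimmed network. The left side becomes
$$\int_0^x4\lambda^3T(\lambda)\,d\lambda+\int_x^\infty4x^2\lambda T(\lambda)\,d\lambda\le4aC\ln x+O(1).$$
The last sum in (13) becomes $(2C+o(1))\ln x$. If $h_v$ are the degrees in $G_x$, then
$$\sum_{k_v\le x}(k_v^2-h_v^2)\le2x\sum_{v\in S_x}k_v,$$
which has bounded density. So $\operatorname{tr}A_x^4\ge\sum(2h_v^2-h_v)$ contributes at least $(4C+o(1))\ln x$. Hence $4a\ge6$.

For the matching examples we use the incidence graphs of projective planes of prime order $q$. Such a graph is $(q+1)$-regular and has $2(q^2+q+1)$ vertices. Two eigenvalues are $\pm(q+1)$, and all others are $\pm\sqrt q$. Give the $j$th prime a fraction of the vertices proportional to $q_j^{-\alpha}-q_{j+1}^{-\alpha}$. Since $q_{j+1}/q_j\to1$, we get $F(x)\sim Cx^{-\alpha}$ and
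$$T(\lambda)\sim C\lambda^{-2\alpha}+\frac{\alpha C}{\alpha+2}\,\lambda^{-\alpha-2}. \tag{14}$$
The amplitude is $1$ for $\gamma<3$ and $3/2$ for $\gamma=3$.

*Proof of (b).* Let $2\alpha\ge3$, and suppose that $\int y_+^pd\rho<\infty$ for some $p>2\alpha$. Then $\int_0^ts_+^3=O(t^{1-3/p})$. By (7), this integral is at least $c\,t^{1-3/(2\alpha)}$, a contradiction.

Now let $\alpha<3/2$. Denniston [16] proved that, for powers of two $2\le h<q$, the projective plane over $\mathbb F_q$ contains a set $\mathcal K$ of $(h-1)q+h$ points that meets every line in $0$ or $h$ points. Join two distinct vectors of $\mathbb F_q^3$ when their difference represents a point of $\mathcal K$. This gives a regular graph on $q^3$ vertices, of degree $d=(q-1)|\mathcal K|\asymp q^2h$. A nontrivial additive character corresponds to a line $l$ and has eigenvalue
$$q|\mathcal K\cap l|-|\mathcal K|\in\{q-h,\ -|\mathcal K|\}.$$

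Choose $\tau\in(0,1)$ with $3/(2+\tau)>\alpha$. For large $j$, take $q=2^j$ and $h=2^{\lceil\tau j\rceil}$, so that $d\asymp q^{2+\tau}$. Mix these graphs with weights proportional to $d^{-\alpha}$. Then $F(x)\asymp x^{-\alpha}$ and
$$\int y_+^p\,d\rho\le C\sum_jd^{-\alpha}\big(q^p+d^pq^{-3}\big).$$
The series converges for $p<\min\{(2+\tau)\alpha,\ \alpha+3/(2+\tau)\}$. Both numbers exceed $2\alpha$, so $\delta_+>2\gamma-1$. ∎

For $\gamma>3$, the square-free network in Eq. (14) has $\delta=\gamma+2<2\gamma-1$. So the restriction on $\ell$ in Theorem 4 cannot be dropped.

## VIII. Analysis of spectra

*The pseudofractal web.* This network starts from a triangle. In each generation, every edge receives a new vertex joined to both of its ends [4]. Degrees double in each generation, and $P(2^j)=2\cdot3^{-j}$ for $j\ge1$. The mean degree tends to $\bar k=4$, and $\gamma=1+\log_23$.

Orient the initial triangle cyclically and every later edge toward its older end. All out-degrees are at most two. A common neighbor of $u$ and $v$ is either an out-neighbor of one of them or was born on the edge $uv$. At most one vertex is born on that edge per generation, so there are at most $4+\log_2k_v$ common neighbors. The network is therefore twin-free.

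By Theorem 3, every limit of its eigenvalue distributions obeys the star law. The tail concentrates near the points $\pm2^{j/2}$, and
$$\delta=1+2\log_23=4.1699\ldots$$
The value $4.6$ discussed in Refs. [3,4] is not the exponent of the limiting distribution.

*Geometric networks.* Take a unit Poisson process in $\mathbb R^d$ with independent weights satisfying $\Pr(w_v>w)=w^{-\alpha}$ for $w\ge1$. Join points $u$ and $v$ independently with probability $\varphi(|u-v|^d/(w_uw_v))$, where $0\le\varphi\le1$ and $0<\int_0^\infty\varphi<\infty$. This class includes continuum scale-free percolation [17] and the local limit of hyperbolic random graphs [18,19]. We show that its restrictions to growing cubes almost surely obey the star law for every $\gamma>2$.

A vertex of weight $w$ has a Poisson degree with mean $\kappa w$, where $\kappa$ is a constant. Hence $F(x)\sim(x/\kappa)^{-\alpha}$. The mean degree is finite, so the ergodic theorem shows that $o(N)$ edges leave the cube and that densities equal their expected values. By the Mecke formula, ordered adjacent pairs $(u,v)$ with weights $(w,w')$ have density proportional to $(ww')^{-\alpha}dw\,dw'$.

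Orient each edge toward the larger weight. Given an edge $u\to v$ and the positions and weights of its ends, $k_v-1$ is Poisson with mean $\kappa w'$, and $c_u-1$ is Poisson with mean $\kappa w^{2-\alpha}$. Put $b=1+w^{2-\alpha}$. Poisson moment bounds and the Markov and Cauchy–Schwarz inequalities give
$$\Pr(c_u>M,\ c_uk_v>x)\le C\min\{1,(bw'/x)^\alpha\}\,\min\{1,b/M\}^{1/2}.$$
Integration over $w'$ yields
$$\omega(M)\le C\int_1^\infty w^{-\alpha}b^{\alpha-1}\min\{1,b/M\}^{1/2}\,dw .$$
Since $-\alpha+(2-\alpha)(\alpha-1)=-1-(\alpha-1)^2$, dominated convergence gives $\omega(M)\to0$. The orientation is light.

Next, let $p(w,x)$ be the probability that a vertex of weight $w$ has a neighbor of degree greater than $x-1$. It tends to zero as $x\to\infty$. Consider adjacent pairs $(u,v)$ such that $v\in S_x$ and $u$ has another neighbor in $S_x$. By the same inequalities, their density is at most
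$$Cx^{1-\alpha}\int_1^\infty w^{-\alpha}p(w,x)^{1/2}\,dw=o(x^{1-\alpha}).$$
A vertex of $S_x$ with a $\theta$-twin produces at least $\theta x$ such pairs at the level $\theta x$. So the network is twin-free, and Theorem 3 applies.

*Correlated tree-like networks.* If the vertices on loops of any fixed length have zero density, both loop conditions in Theorem 4 hold. Thus $\delta=2\gamma-1$ for arbitrary correlations, as predicted in Ref. [3], and the full law holds under (C1).

Without (C1) the amplitude can change. Mix $k$-regular graphs of growing girth so that $F(x)\sim Cx^{-\alpha}$. The limiting spectrum of degree $k$, divided by $\sqrt k$, lies in $[-2,2]$ and tends to the semicircle law as $k\to\infty$ [20]. Only degrees $k\ge\lambda^2/4$ contribute to $T(\lambda)$, so
$$\frac{T(\lambda)}{F(\lambda^2)}\longrightarrow\frac1{2\pi}\int_{-2}^2|y|^{2\alpha}\sqrt{4-y^2}\,dy .$$
This moment increases with $\alpha\ge1$ and equals $2$ only at $\gamma=3$. At that value the star law holds although (C1) fails.

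For $\gamma<3$ the same coincidence can be arranged. A network made of the graphs $K_{2,k}$ has amplitude $2^\alpha>2$, and a suitable mixture with the regular graphs has a symmetric spectrum and amplitude exactly $2$. So the star law forces the absence of a rich club precisely when $\gamma>3$.

## IX. Conclusions

We have studied the integrated spectral tails of arbitrary scale-free networks with $\gamma>2$. The distribution of degrees at the ends of an edge determines the exact range of possible exponents. Under the mixing condition (9), this range is the single value $2\gamma-1$, and no arrangement of loops can change it.

The amplitude is more sensitive. For $\gamma>3$, no network has a smaller amplitude than a collection of stars. A network that attains it must have no rich club and almost orthogonal hub neighborhoods. For networks with a light orientation, and every $\gamma>2$, twin hubs are the only obstruction to the exact law.

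Two limitations remain. The general criterion contains the spectral condition (C3), which we have replaced by counting conditions only in the two classes of Sec. VI. For $\gamma\le3$, a network with a rich club may obey the law through a cancellation of opposite effects, and we have not characterized these cases.

## References

[1] M. Faloutsos, P. Faloutsos, and C. Faloutsos, Comput. Commun. Rev. **29**, 251 (1999).

[2] I. J. Farkas, I. Derényi, A.-L. Barabási, and T. Vicsek, Phys. Rev. E **64**, 026704 (2001).

[3] S. N. Dorogovtsev, A. V. Goltsev, J. F. F. Mendes, and A. N. Samukhin, Phys. Rev. E **68**, 046109 (2003); cond-mat/0306340.

[4] S. N. Dorogovtsev, A. V. Goltsev, and J. F. F. Mendes, Phys. Rev. E **65**, 066122 (2002).

[5] M. Mihail and C. Papadimitriou, Lect. Notes Comput. Sci. **2483**, 254 (2002).

[6] F. Chung, L. Lu, and V. Vu, Proc. Natl. Acad. Sci. USA **100**, 6313 (2003).

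[7] A. Flaxman, A. Frieze, and T. Fenner, Internet Math. **2**, 1 (2005).

[8] D. Montealegre and V. Vu, arXiv:1809.05469.

[9] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010).

[10] M. E. J. Newman, Phys. Rev. E **100**, 012314 (2019); arXiv:1902.04595.

[11] A. Berman and X.-D. Zhang, J. Combin. Theory Ser. B **83**, 233 (2001).

[12] T. P. Hayes, in *Proc. 47th IEEE Symposium on Foundations of Computer Science* (2006), p. 39.

[13] O. Janzer, Israel J. Math. **253**, 813 (2023).

[14] E. Räty, B. Sudakov, and I. Tomon, arXiv:2311.02070.

[15] R. Bhatia, *Matrix Analysis* (Springer, New York, 1997), Chaps. III, IV and X.

[16] R. H. F. Denniston, J. Combin. Theory **6**, 317 (1969). For the associated graphs, see R. Calderbank and W. M. Kantor, Bull. London Math. Soc. **18**, 97 (1986).

[17] P. Deprez and M. V. Wüthrich, Commun. Math. Stat. **7**, 269 (2019).

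[18] D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat, and M. Boguñá, Phys. Rev. E **82**, 036106 (2010).

[19] J. Komjáthy and B. Lodewijks, Stochastic Process. Appl. **130**, 1309 (2020).

[20] B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).
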